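# THE LOSS OF HYBRID SEMI-ITERATIVE METHODS ON TWO TANGENT DISKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxation matrices of the skew-Hermitian splitting have their eigenvalues in two tangent disks. For equal disks, Eiermann, Niethammer, and Varga found that a hybrid scheme of degree two nearly attains the optimal rate of convergence. This paper determines how close a hybrid scheme of large degree can come.

For two externally tangent disks with real centers and a fixed ratio of radii, the smallest loss of rate among schemes of exact degree $m$ is asymptotic to an explicit constant times $(\log m)/m^2$. For disks of radius $c<\frac12$ centered at $\pm c$, the constant is $2\pi^{-2}\cos \pi c$. The lower bound allows any semi-iterative method for the transformed system, and first-order Richardson iteration attains it asymptotically.

As a consequence, the normalized Chebyshev norms of a cardioid are $1+(\pi^{-2}+o(1))(\log m)/m$. The positive relaxation factor whose two-disk inclusion set admits the best acceleration is also found.

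**Key words.** hybrid semi-iterative methods, skew-Hermitian splittings, asymptotic convergence factor, Chebyshev polynomials, inward cusps

**AMS subject classifications.** 65F10, 30C10, 41A50

## 1. Introduction.

Consider a linear system $\mathbf x-B\mathbf x=\mathbf b$ with $\operatorname{diag}(B)=\mathbf 0$. Let $F$ and $G$ be the Hermitian and skew-Hermitian parts of $B$, and suppose that the extreme eigenvalues of $F$ satisfy $\alpha<\beta<1$. The skew-Hermitian splitting leads to the relaxation matrices

$$\mathcal T_\omega:=(I-\omega G)^{-1}\{(1-\omega)I+\omega F\}\qquad(\omega>0).$$

Niethammer and Varga [10] showed that, whatever $G$ is, the spectrum of $\mathcal T_\omega$ lies in a union $\tilde\Omega_\omega$ of two closed disks. Their diameters join $0$ to $1-\omega+\omega\beta$ and to $1-\omega+\omega\alpha$. Either one disk contains the other, or $\tilde\Omega_\omega$ has the form

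$$\Omega(a,b):=\{|z-\tfrac a2|\le\tfrac a2\}\cup\{|z+\tfrac b2|\le\tfrac b2\}\qquad(0<a<1,\ b>0).\tag{1.1}$$

We write $\Lambda_c:=\Omega(2c,2c)$.

For a continuum $E$, let $g_E$ be the Green's function, with pole at infinity, of the unbounded component of its complement, extended by zero. If an iteration matrix $T$ is known only to have its spectrum in $E$, the best asymptotic convergence factor of a semi-iterative method is (cf. [4, Thm. 11])

$$\kappa(E)=\exp(-g_E(1)).\tag{1.2}$$

A *hybrid scheme of degree $m$* for a set $\Omega$ starts from a polynomial $t_m$ of exact degree $m$ with $t_m(1)=1$ and $1\notin t_m(\Omega)$. It replaces $\mathbf x=T\mathbf x+\mathbf c$ by the equivalent system $\mathbf x=t_m(T)\mathbf x+\tilde{\mathbf c}$ and applies a semi-iterative method to the latter. Per multiplication by $T$, its convergence factor is at best $\kappa(t_m(\Omega))^{1/m}$. If the second method is stationary first-order Richardson iteration, its parameter can be absorbed in $t_m$, and the factor is $\|t_m\|_\Omega^{1/m}$, where $\|\cdot\|_\Omega$ is the maximum norm. The smallest losses in the rate of convergence for these two classes are

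$$\ell_m(\Omega):=\inf_{t_m}\log\frac{\kappa(t_m(\Omega))^{1/m}}{\kappa(\Omega)},\qquad \ell^R_m(\Omega):=\inf_{t_m}\log\frac{\|t_m\|_\Omega^{1/m}}{\kappa(\Omega)}.\tag{1.3}$$

Clearly $\ell_m\le\ell_m^R$. Eiermann, Li, and Varga [3] proved that $\ell_m\ge0$ and characterized the transformations that lose nothing. Chin and Manteuffel [2] found the best stationary two-step method for $\Lambda_c$. Eiermann, Niethammer, and Varga [5] improved on it with a Richardson scheme of degree two, obtained by enclosing the cardioid $\Lambda_c^2=\{z^2:z\in\Lambda_c\}$ in a disk. As $c\to\frac12$, the optimal rate exceeds theirs by the factor $\pi/3$.

The same question, with the point $1$ moved to infinity, concerns the *Widom factors*

$$W_m(E):=\min\{\|P\|_E: P \text{ monic of degree } m\}/\operatorname{cap}(E)^m\ \ge1.$$

Faber [6] showed that $W_m\to1$ for analytic Jordan curves. Miña-Díaz, Rubin, and Wennman [9, Thm. 1] recently extended this to piecewise Dini-smooth Jordan curves, including curves with cusps. Their theorem gives no rate, and we know of no earlier determination of the order of $W_m-1$ in the presence of an inward cusp.

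The paper is arranged as follows. In §2 we state the asymptotic formula for both quantities in (1.3) on the sets (1.1), together with its consequences for Widom factors. The lower bound is proved in §3. Its main step shows that a nearly optimal polynomial must be small just inside the disks, along both sides of each cusp. This is the source of the factor $\log m$. Matching polynomials are obtained in §4. As in [9], we damp a power of the exterior mapping function near the singular points. We then correct it to a polynomial by Hörmander's $\bar\partial$-estimate, a device used for orthogonal polynomials by Hedenmalm and Wennman [7]. In §5 we return to $\mathcal T_\omega$ and optimize over $\omega$.

## 2. Hybrid schemes on two tangent disks.

Our main result is the following.

THEOREM 1. *Let $\Omega=\Omega(a,b)$, where the ratio $b/a$ is fixed, and put $\vartheta:=\pi b/(a+b)$. As $m\to\infty$, each of $\ell_m(\Omega)$ and $\ell^R_m(\Omega)$ equals*

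$$\Big(\frac2{\pi^2}+o(1)\Big)\frac{\sin((1-a)\vartheta)}{\sin\vartheta}\,\frac{\log m}{m^2},\tag{2.1}$$

*uniformly for $0<a<1$.*

Thus, to leading order, no method for the transformed system loses less than Richardson's.

For $\Lambda_c$, the quotient of sines is $\cos\pi c$, while $-\log\kappa(\Lambda_c)=\operatorname{artanh}(\cos\pi c)$. The fraction of the optimal rate that is lost therefore has supremum $(2\pi^{-2}+o(1))(\log m)/m^2$ over $0<c<\frac12$. This is the counterpart, for large degree, of the five percent figure in [5, §3].

COROLLARY 2. *As $m\to\infty$, any union $\Omega$ of two externally tangent disks and any cardioid $\mathcal C$ satisfy*

$$W_m(\Omega)=1+\Big(\frac2{\pi^2}+o(1)\Big)\frac{\log m}m,\qquad W_m(\mathcal C)=1+\Big(\frac1{\pi^2}+o(1)\Big)\frac{\log m}m .$$

The proofs are completed at the end of §4. The rest of this section prepares them. Standard facts of potential theory are used as in [12].

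**The strip.** Put $y_0:=\frac\pi2-\vartheta$ and $u_0:=iy_0$. The substitution

$$u=x+iy:=u_0+i\vartheta a/z$$

maps $\overline{\mathbb C}\setminus\Omega$ onto $\Sigma:=\{|y|<\pi/2\}$. It sends $\infty$ to $u_0$ and $1$ to $iy_1$, where $y_1:=y_0+\vartheta a$. The quotient of sines in (2.1) is $\cos y_1/\cos y_0$. Polynomials of exact degree $m$ become the class $\mathcal R_m$ of rational functions whose only pole is at $u_0$ and has order $m$.

From now on $y_0$ is fixed. Unless otherwise stated, $C$ denotes positive constants that depend only on $y_0$.

The function

$$\varphi(u):=\frac{\sinh((u-u_0)/2)}{\cosh((u+u_0)/2)}$$

maps $\Sigma$ conformally onto the unit disk. In $\Sigma$, the function $g:=-\log|\varphi|$ is $g_\Omega$ in the new variable. Hence

$$\kappa(\Omega)=|\varphi(iy_1)|=\frac{\sin(\vartheta a/2)}{\sin(\vartheta-\vartheta a/2)}.\tag{2.2}$$

In the whole plane,

$$\tanh g=\frac{\cos y\cos y_0}{\cosh x-\sin y\sin y_0}.$$

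Thus $g$ has the sign of $\cos y$, and

$$|g|\ge C^{-1}e^{-|x|}|\cos y|.\tag{2.3}$$

Given a fixed $p>0$, define $X=X(m,p)$ by

$$2m\cos y_0\;e^{-X-1/2}=p\sqrt X.\tag{2.4}$$

Then $X\sim\log m$, and $X\le\log m$ for large $m$. With $v:=u-X$ and $\zeta:=e^{v-1/2}$,

$$X^{-1/2}\,m\,g(X+v)\to p\operatorname{Re}(1/\zeta).\tag{2.5}$$

All limits of functions of $v$ are locally uniform. Every statement near $u=X$ has a mirror image near $u=-X$ under $u\mapsto-\bar u$.

**A comparison function on the scale $X$.** Let

$$V(u):=\operatorname{Re}\Big\{X-\frac2\pi u\arcsin\frac Xu\Big\}.$$

This function is continuous on $\overline{\mathbb C}$ and equals $X-|x|$ on $[-X,X]$. It is positive and harmonic elsewhere, and it increases on $[X,\infty)$. Moreover,

$$|V(x+iy)-V(x)|\le C\sqrt X\quad(|y|\le2),\qquad X^{-1/2}V(X+v)\to\frac2\pi\operatorname{Re}\sqrt{2v}.\tag{2.6}$$

For the first assertion, integrate the derivative $\arcsin(X/u)-X/\sqrt{u^2-X^2}$ of $u\arcsin(X/u)$, which is $O(\sqrt{X/|y|})$. The second follows from $\arccos(1-\epsilon)\sim\sqrt{2\epsilon}$.

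**A comparison function on the scale 1.** Helmholtz's classical map

$$v=\log s+(s^2+1)/2$$

takes $\operatorname{Re}s>0$ conformally onto the plane slit along the half-lines $\operatorname{Re}v\le0$, $\operatorname{Im}v=\pm\pi/2$. The image of the half-disk $|s|<1$ lies in $|\operatorname{Im}v|<\pi/2$ and contains

$$\Pi:=\{\operatorname{Re}v<0,\ |\operatorname{Im}v|<\pi/2\}.$$

For real $p,q$, put

$$h_{p,q}(v):=\operatorname{Re}(p/s-qs)=(p|s|^{-2}-q)\operatorname{Re}s .$$

This function is continuous in $\mathbb C$, vanishes on the half-lines, and is harmonic elsewhere.

For $q>0$, the function $h_{q,q}$ is nonnegative in $\Pi$ and subharmonic in $\mathbb C$. Indeed, a point of a half-line other than its tip has two preimages, of moduli $r_1<1<r_2$. The two normal derivatives there are $q/r_1$ and $-q/r_2$, and their sum is positive. The tips are removable by continuity.

Since $\zeta=se^{s^2/2}$, we have

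$$h_{p,q}=\operatorname{Re}\{p/\zeta-(q-p/2)\zeta\}+O(|\zeta|^2\operatorname{Re}\zeta)\qquad(v\in\overline\Pi,\ \operatorname{Re}v\to-\infty),\tag{2.7}$$

uniformly for bounded $p,q$. The remainder has this form because it is the real part of an odd power series in $\zeta$ with real coefficients.

LEMMA 2.1. *Let $f_j$ be upper semicontinuous in $|v|<r_j$, where $r_j\to\infty$, and subharmonic there off the half-lines. Suppose that for some real $p,q,C'$ the following hold, with $o(1)$ uniform on compact sets:*

- *$f_j\le o(1)$ on the half-lines;*
- *$f_j\le p\operatorname{Re}(1/\zeta)+C'+o(1)$ in $\Pi$;*
- *$f_j\le-q\operatorname{Re}\sqrt{2v}+C'+o(1)$ outside $\Pi$.*

*Then $f_j\le h_{p,q}+o(1)$ uniformly on compact sets.*

*Proof.* In $\Pi$, both $s$ and $1/s-1/\zeta$ are bounded. Outside $\Pi$, both $1/s$ and $\operatorname{Re}(s-\sqrt{2v})$ are bounded. Hence $f_j-h_{p,q}\le C''+o(1)$ on $|v|=r$, with $C''$ independent of $r$. On the half-lines the difference is at most $o(1)$. The harmonic measure of $|v|=r$ in the slit disk tends to zero on compact sets as $r\to\infty$. Apply the maximum principle, and let first $j$ and then $r$ tend to infinity. □

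## 3. A lower bound for all hybrid schemes.

For $R\in\mathcal R_m$, let $E$ be the continuum $R(\overline{\mathbb C}\setminus\Sigma)$ with its holes filled in. Define

$$D:=mg-g_E\circ R\qquad\text{in }\Sigma,$$

using continuity at $u_0$.

PROPOSITION 3.1. *Uniformly for $R\in\mathcal R_m$ and $|y|<\pi/2$,*

$$D(iy)\ge\Big(\frac2{\pi^2}-o(1)\Big)\frac{\cos y}{\cos y_0}\,\frac{\log m}m.$$

We begin with two reductions. An affine change of $R$ does not affect $D$. We may therefore assume that $\varphi^mR$ is positive at $u_0$ and that the exterior of $E$ is the image of $|w|>1$ under a conformal map $\Psi(w)=w+O(1/w)$. The classical estimates for such maps (cf. [11, Chap. 1]) give

$$E\subseteq\{|w|\le2\},\qquad|\Psi(w)|\le2|w|,\qquad|\Psi(w)-w|\le2/|w|\quad(|w|\ge2),$$

where the middle inequality holds for all $|w|>1$.

The function $D$ is continuous and superharmonic with zero boundary values, so $D\ge0$. Consequently,

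$$|R|\le2\ \text{ off }\Sigma,\qquad|R|\le2e^{mg}\ \text{ in }\Sigma,\qquad g_E\circ R\le\log(|R|+2).\tag{3.1}$$

In the variable $w=\varphi(u)$, the Riesz representation reads

$$D(w)=-\int\log|b_\tau(w)|\,d\nu(\tau),\qquad b_\tau(w):=\frac{|\tau|}\tau\,\frac{\tau-w}{1-\bar\tau w},$$

where $\nu\ge0$ is supported on $\{R\in E\}$. Put $\mu:=\int(1-|\tau|)\,d\nu$. We have

$$-\log|b_\tau(w)|\ge\tfrac12(1-|b_\tau(w)|^2)\ge\tfrac18(1-|w|^2)(1-|\tau|),$$

so $D(iy)\ge C^{-1}\mu\cos y$ by (2.3). It therefore suffices to treat the case

$$\mu\le(\log m)^2/m.\tag{3.2}$$

These assumptions remain in force throughout the section.

LEMMA 3.2. *For $r:=e^{-10/m}$ and all large $m$,*

$$\int_{|w|=r}|R-\Psi(w^{-m})|\,|dw|\le C(\log m)^3/m.$$

*Proof.* Let

$$\Theta(w):=\int\frac{1-|\tau|}{|1-\bar\tau w|}\,d\nu(\tau).$$

Its integral over $|w|=r$ is at most $C\mu\log m$. We show that $|R-\Psi(w^{-m})|\le C\Theta$ on this circle.

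Suppose that $|w|\le r$ and $D(w)\le1$. Then $g_E(R(w))\ge9$, and (3.1) gives $|w^mR(w)|>\frac13$. The analytic function $w^mR$ is bounded by $2$ in the unit disk. By Cauchy's estimate, its modulus is at least $\frac14$ on the disk $|w'-w|\le(1-|w|)/50$. There $|w'|^m\le e^{-4}$, so $|R(w')|>2$. This disk therefore misses the support of $\nu$, and $|b_\tau(w)|\ge C^{-1}$ for $\tau$ in that support. Since $|1-b_\tau(w)|\le2(1-|\tau|)/|1-\bar\tau w|$, the principal logarithm satisfies

$$D(w)\le\int|\operatorname{Log}b_\tau(w)|\,d\nu(\tau)\le C_1\Theta(w)\tag{3.3}$$

with an absolute constant $C_1$. By continuity, the condition $D\le1$ thus propagates along any path in $|w|\le r$ on which $C_1\Theta\le\frac12$.

The mean of $D$ over $|w|=\frac12$ is at most $2\mu$, and $\Theta\le2\mu$ for $|w|\le\frac12$. Hence $D(0)\le1$ for large $m$.

Now let $|w|=r$ and $C_1\Theta(w)\le\frac14$. Since $\Theta(\lambda w)\le2\Theta(w)$ for $0\le\lambda\le1$, the preceding argument applies along all of $[0,w]$. Near this segment, $f:=w^m\Psi^{-1}(R)$ is analytic, $|f|=e^{-D}$, and $f(0)>0$. For $\tau$ off the segment, $b_\tau$ takes no value in $(-\infty,0]$ on it. It follows that

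$$f(w)=\exp\int\operatorname{Log}b_\tau(w)\,d\nu(\tau),$$

and (3.3) gives $|f(w)-1|\le C\Theta(w)$. Because $R=\Psi(fw^{-m})$ and $|w^{-m}|=e^{10}$, the required inequality follows.

If $C_1\Theta(w)>\frac14$, the inequality holds because $R$ and $\Psi(w^{-m})$ are bounded by $2e^{10}$. □

The next lemma transfers this estimate across the boundary of $\Sigma$.

LEMMA 3.3. *There is an absolute constant $C_0$ such that, for each sufficiently small $\eta>0$, all $m\ge m_0(\eta)$, and $|x|\le\log m$,*

$$\log|R(x\pm i(\tfrac\pi2+\eta))|\le-(1-C_0\eta)(\log m-|x|)+4\log\log m .$$

*Proof.* The two signs are treated alike, and we take the upper one. Put $N:=\log m-|x|$ and $\epsilon:=e^{-N}(\log m)^3$. If $\epsilon\ge1$, the assertion follows from $|R|\le2$. Assume that $\epsilon<1$, so that $N>3\log\log m$.

Let $\Delta$ and $\Delta'$ be the disks of radii $1$ and $\frac12$ about $u_1:=x+i\pi/2$. At points of $\Delta$ whose distance from the line $y=\pi/2$ is at least $\eta/2$, (2.3) gives

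$$m|g|\ge C^{-1}\eta e^N\ge N>10\tag{3.4}$$

for large $m$. Thus $\Gamma:=\Delta\cap\{|\varphi|=r\}$ lies within $\eta/2$ of that line. In $\Delta$, define

$$Z:=\begin{cases}R-\varphi^{-m},&|\varphi|>r,\\ \Psi(\varphi^{-m})-\varphi^{-m},&|\varphi|<r.\end{cases}$$

This function is bounded by an absolute constant and is analytic off $\Gamma$. Since $|\varphi'(u)|\ge C^{-1}e^{-|\operatorname{Re}u|}$, Lemma 3.2 bounds the $L^1(\Gamma,|du|)$ norm of its jump by $C\epsilon$.

Let $J$ be the Cauchy integral of the jump, with the sign for which $Z-J$ is analytic in $\Delta$. Then

$$|J(u)|\le C\epsilon/\operatorname{dist}(u,\Gamma),\qquad\iint_\Delta|J|\le C\epsilon.$$

The mean value property gives $|Z-J|\le C$ in $\Delta'$. On the chord $y=\frac\pi2-\eta$ of $\Delta'$ we have $|Z|\le2e^{-N}$ by (3.4), and hence $|Z-J|\le C\epsilon/\eta$.

In the part of $\Delta'$ above this chord, the harmonic measure of the chord at $u_1+i\eta$ is at least $1-C_0\eta$. The two-constants theorem gives

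$$|(Z-J)(u_1+i\eta)|\le C\eta^{-1}\epsilon^{1-C_0\eta}.$$

At the same point, $|J|\le C\epsilon/\eta$ and $|\varphi|^{-m}\le e^{-N}$. Therefore $|R(u_1+i\eta)|\le C\eta^{-1}\epsilon^{1-C_0\eta}$, which proves the lemma. □

*Proof of Proposition 3.1.* It suffices to consider an arbitrary sequence of functions $R\in\mathcal R_m$ satisfying (3.2). Fix a small $\eta$, and put $q:=\frac2\pi(1-C_0\eta)$ and $X:=X(m,q)$. On the boundary of the rectangle $|x|\le X$, $|y|\le\frac\pi2+\eta$,

$$\log|R|+(1-C_0\eta)V\le C\sqrt X.\tag{3.5}$$

On the horizontal sides this follows from Lemma 3.3 and (2.6). On the vertical sides it follows from (3.1), (2.5), and (2.6). The left side of (3.5) is subharmonic outside the rectangle, including at infinity, so (3.5) holds there as well.

The functions $X^{-1/2}\log|R(X+v)|$ now satisfy the hypotheses of Lemma 2.1 with $p=q$. The first two hypotheses follow from (3.1) and (2.5). Outside the rectangle, the third follows from (3.5) and (2.6). In the two remaining bands of width $\eta$, it holds because $|R|\le2$ and $\operatorname{Re}\sqrt{2v}$ is bounded.

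Since $h_{q,q}\ge0$ in $\overline\Pi$, Lemma 2.1 and (3.1) yield

$$X^{-1/2}D(X+v)\ge q\operatorname{Re}(1/\zeta)-h_{q,q}(v)-o(1)\qquad(v\in\overline\Pi).$$

Fix a large $L$. By (2.7) and its mirror image,

$$D\ge\sqrt X\Big\{\frac q2(1-Ce^{-2L})e^{-L-1/2}\cos y-o(1)\Big\}\qquad(|x|=X-L).$$

In the rectangle $|x|\le X-L$, $|y|\le\pi/2$, compare the nonnegative superharmonic function $D$ with the corresponding multiple of $\cosh x\cos y$. By separation of variables, the vertical sides have harmonic measure at most $Ce^{L-X}\cos y$ at $iy$. This controls the term $o(1)$, and we obtain

$$D(iy)\ge\{q(1-Ce^{-2L})-o(1)\}\sqrt X\,e^{-X-1/2}\cos y .$$

By (2.4), $\sqrt Xe^{-X-1/2}=qX/(2m\cos y_0)$. Since $L$ can be taken arbitrarily large, and $q^2/2\to2/\pi^2$ as $\eta\to0$, the proposition follows. □

## 4. Richardson schemes that attain the bound.

The matching upper bound is given by one function for all $y$.

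PROPOSITION 4.1. *There are $R\in\mathcal R_m$ with $|R|\le1$ off $\Sigma$ such that, uniformly for $|y|<\pi/2$,*

$$(mg-\log|R|)(iy)\le\Big(\frac2{\pi^2}+o(1)\Big)\frac{\cos y}{\cos y_0}\,\frac{\log m}m .$$

We first construct a subharmonic weight. Fix $1<\gamma<2$ and $0<\delta\le1$, and set

$$q:=2\gamma/\pi,\qquad p:=q+\delta,\qquad X:=X(m,p).$$

Let $Q$ be the rectangle $|x|\le X$, $|y|\le\pi/2$, and let $S$ be the union of its two horizontal sides. Let $\psi$ be the continuous function on $\overline{\mathbb C}\setminus\{u_0\}$ that is harmonic off $S$ and satisfies

$$\psi=-\gamma(X-|x|)\ \text{ on }S,\qquad\psi=-(m-4)\log|u-u_0|+O(1)\ \text{ as }u\to u_0.$$

Write $g^+$ for $g$ in $\Sigma$, extended by zero, and put

$$\psi_0:=\psi+\gamma(X-|x|)-(m-4)g^+.$$

LEMMA 4.2. *We have $X^{-1/2}\psi(X+v)\to h_{p,q}(v)$. For $m\ge m_0(\gamma,\delta)$ the following hold, with $C$ independent of $\gamma$ and $\delta$.*

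(i) *For $|y|\le2$, we have $|\psi_0|\le C\sqrt X$ if $|x|\le X$, and $\psi_0\ge-C\sqrt X\,\big||y|-\frac\pi2\big|$ if $|x|\le X-1$.*

(ii) *We have $\psi\le-\gamma(X-|x|)_++3\delta\sqrt X$ for $\frac\pi2\le|y|\le2$, and $\psi\le0$ for $|u|\ge2X$.*

(iii) *The function $\psi$ is subharmonic in $\overline{\mathbb C}\setminus\{u_0\}$.*

*Proof.* Let $M$ be $\sqrt X$ plus the maximum of $|\psi|$ on the vertical sides of $Q$. In $\overline\Sigma$,

$$2\log|2\cosh(u/2)|=|x|+O(1),\tag{4.1}$$

so $\psi_0$ differs by $O(1)$ from a harmonic function in $Q$. The maximum principle, (2.5), and (2.6) give

$$|\psi_0|\le CM\ \text{ in }Q,\qquad|\psi+\gamma V|\le CM\ \text{ outside }Q.\tag{4.2}$$

Take any subsequence along which $\sqrt X/M$ has a limit $\lambda$. Apply Lemma 2.1 to both of the sequences $\pm\{\psi(X+v)-\gamma\operatorname{Re}v\}/M$. It shows that $\psi(X+v)/M\to\lambda h_{p,q}$. As $\psi$ is even in $x$, the definition of $M$ forces

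$$1=\lambda\Big(1+\max_{|y|\le\pi/2}|h_{p,q}(iy)|\Big).$$

Hence $M\le C\sqrt X$ for large $m$, and the asserted limit holds.

The first part of (i) follows from (4.2) and (2.6). On either side of $S$, the function $\psi_0$ is superharmonic, and it vanishes on $S$. The minimum principle in half-disks of radius $2/5$ centered on $S$ gives the second part.

For (ii), consider first the lines $|y|=\pi/2$. By (4.2), (2.6), and the monotonicity of $V$, we have $\psi\le0$ on them for $|x|\ge X+L_1$, if $L_1$ is a large constant. On these lines $|s|\ge1$, so $h_{p,q}\le\delta$. The limit just proved therefore gives $\psi\le2\delta\sqrt X$ for $X\le|x|\le X+L_1$. Thus

$$\psi\le-\gamma(X-|x|)_++2\delta\sqrt X\qquad(|y|=\pi/2).$$

Now use the Poisson formula in the half-planes $|y|>\pi/2$. At height at most $1$, the Poisson integral of $(X-|x|)_+$ differs from that function by $O(\log X)$. This proves the first part of (ii). The second follows from (4.2), since $V\ge X/C$ for $|u|\ge2X$.

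For (iii), put $\psi_1:=\psi+\gamma(X-|x|)$, which vanishes on $S$. Because $|x|$ is convex, it suffices to show that $\psi_1$ has nonnegative means over small circles centered on $S$.

Let $d$ denote the distance to $S$. By (2.3) and (2.4),

$$(m-4)g^+\ge C^{-1}\sqrt X\,e^{X-|x|}d$$

on the inner side of $S$. By (i), $\psi_0\ge-C\sqrt X\,d$ on both sides when $|x|\le X-1$. This settles the centers with $|x|\le X-L_0$, for a large constant $L_0$.

Near the remaining centers, regard $X^{-1/2}\psi_1$ as a function of $s$. It extends harmonically across the imaginary axis by odd reflection, so its convergence to $h_{p,q}$ holds with derivatives. On bounded sets of $v$ and for large $m$, therefore,

$$X^{-1/2}\psi_1=(p|s|^{-2}-q+o(1))\operatorname{Re}s\ge h_{q,q},$$

because $p>q$. The right side is subharmonic and vanishes on the half-lines. This gives the required mean inequality. □

*Proof of Proposition 4.1.* Fix $1<\gamma<2$ and $0<\epsilon<1$. We shall choose $L$, then $\eta$, then $\delta$, and finally let $m\to\infty$.

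*Step 1: an approximate solution.* Put

$$A_1:=(\tfrac q2+\epsilon)\sqrt X\,e^{-X-1/2},\qquad A_2:=\sqrt X\,e^{-\gamma(X+1/2)},$$

$$Y(u):=\varphi(u)^{-m}\exp\{-2A_1\cosh u+2A_2(\cosh\gamma u-\cos\tfrac{\gamma\pi}2)\}.$$

On the lines $|y|=\pi/2$ we have $|Y|=e^{-H(x)}$, where

$$H(x):=2A_2|\cos\tfrac{\gamma\pi}2|(\cosh\gamma x-1).$$

For some $c_\gamma>0$,

$$c_\gamma e^{-\gamma(X-|x|)}\min(1,x^2)\le H(x)\le C\sqrt X\qquad(|x|\le X).\tag{4.3}$$

Writing $\zeta^\gamma:=e^{\gamma(v-1/2)}$, we also have

$$X^{-1/2}\log|Y(X+v)|\to\operatorname{Re}\{p/\zeta-(\tfrac q2+\epsilon)\zeta+\zeta^\gamma\}.\tag{4.4}$$

*Step 2: comparison with the weight.* Define

$$u^*:=u_0+(1+X^{-2})(u-u_0),\qquad U(u):=\psi(u^*)-4\delta\sqrt X.$$

The slight dilation makes Lemma 4.2(ii) available on both sides of $\partial\Sigma$. Consider the rectangles

$$Q_1:=\{|x|<X-L-1,\ |y|<\tfrac\pi2+\eta\},\qquad Q_2:=\{|x|\le X-L,\ |y|\le\tfrac\pi2+2\eta\},$$

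where $0<\eta\le\frac1{10}$. We claim that the parameters can be chosen so that

$$\log|Y|\le U\qquad\text{on }Q_2\setminus Q_1.\tag{4.5}$$

First let $|x|\le X-L$ and $|y|=\frac\pi2+d$, with $\eta\le d\le2\eta$. The function $\log|Y|-mg$ is nonpositive on $\partial\Sigma$ and has gradient $O(\sqrt X)$ in $Q_2$. By (2.3), (2.4), and Lemma 4.2(i),

$$\psi(u^*)-\log|Y(u)|\ge(C^{-1}e^{X-|x|}-C)\sqrt X\,d-\gamma(X-|x|).$$

If $L$ exceeds a constant independent of $\eta$ and $\delta$, the right side is at least $\eta\sqrt X$ for large $m$.

Next, by Lemma 4.2 and (4.4), $X^{-1/2}\{\psi(u^*)-\log|Y(u)|\}$ converges to a function that is jointly continuous in $v$ and $\delta\in[0,1]$. By (2.7), far to the left in $\overline\Pi$ this limit is at least

$$\operatorname{Re}(\epsilon\zeta-\zeta^\gamma)-C|\zeta|^3.$$

This expression is positive for small $|\zeta|$. To see it, choose $\theta<\pi/2$ with $\gamma\theta>\pi/2$. For $|y|\le\theta$, the term $\epsilon\operatorname{Re}\zeta$ dominates. For $\theta\le|y|\le\pi/2$, we have $\operatorname{Re}\zeta\ge0$ and $-\operatorname{Re}\zeta^\gamma\ge|\cos\gamma\theta|\,|\zeta|^\gamma$.

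We may thus fix $L$, and then $\eta$ and $c_1>0$, independently of $\delta$, so that the limit is at least $c_1$ for $-L-1\le\operatorname{Re}v\le-L$ and $|y|\le\frac\pi2+2\eta$. The choice $\delta:=\min(\epsilon,\eta,c_1)/5$ gives (4.5) for large $m$.

From here on, constants may depend on all these fixed parameters.

*Step 3: correction to a polynomial.* Use the variable $\xi:=1/(u-u_0)$. By Lemma 4.2(iii), $U$ is subharmonic in the $\xi$-plane, and $U=(m-4)\log|\xi|+O(1)$ at infinity. Let $\xi_\pm$ correspond to $u=\pm i\pi/2$, and put

$$k(\xi):=(\xi-\xi_+)^2(\xi-\xi_-)^2.$$

Choose a smooth cutoff $0\le\chi\le1$ that equals $1$ on $Q_1$, vanishes off $Q_2$, and has $u$-gradient $O(1)$. The set $Q_2\setminus Q_1$ is uniformly bounded in the $\xi$-plane. On it, $|k|\ge C^{-1}$ and $|\partial\chi/\partial\bar\xi|\le CX^2$.

Hörmander's theorem [8, Thm. 4.4.2] states that, for $U$ subharmonic in $\mathbb C$, the equation $\partial f/\partial\bar\xi=\phi$ has a solution with

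$$\iint|f|^2e^{-2U}(1+|\xi|^2)^{-2}\le\iint|\phi|^2e^{-2U},\tag{4.6}$$

whenever the right side is finite. Take $\phi:=(Y/k)\,\partial\chi/\partial\bar\xi$. By (4.5), $|\phi|\le CX^2e^U$, and the right side of (4.6) is at most $CX^4$.

The solution $f$ is smooth, and it is analytic for large $|\xi|$. There (4.6) implies $f=O(|\xi|^{m-4})$. Hence

$$R:=\chi Y-kf$$

is entire in $\xi$ and is $O(|\xi|^m)$. It is therefore a polynomial in $\xi$ of degree at most $m$.

*Step 4: the norm of $R$.* On a disk $\Delta$ of radius $r$ about $\xi$, the Cauchy–Pompeiu formula gives

$$|f(\xi)|\le C\big(r^{-1}\|f\|_{L^2(\Delta)}+r\sup_\Delta|\phi|\big).$$

With $r=X^{-5}$ and $\xi$ in a fixed bounded set, it follows that

$$|f(\xi)|\le CX^7\exp\big(\sup_\Delta U\big).\tag{4.7}$$

Let the center of $\Delta$ correspond to $u=x\pm i\pi/2$. If $|u|\le3X$, the points $u'$ corresponding to $\Delta$ lie within $O(X^{-3})$ of $u$. Then $\frac\pi2\le|\operatorname{Im}u'^*|\le2$ and $\operatorname{Re}u'^*=x+O(1/X)$. If $|u|>3X$, then $|u'^*|\ge2X$. In both cases, Lemma 4.2(ii) and (4.7) give

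$$|f|\le CX^7e^{-\delta\sqrt X}e^{-\gamma(X-|x|)_+}=o(1)\,e^{-\gamma(X-|x|)_+}\qquad(|y|=\pi/2).\tag{4.8}$$

On these lines $|k|\le C\min(1,x^2)$. For $|x|\le X$, (4.3) and (4.8) therefore imply

$$|kf|\le\tfrac12\min(1,H)\le1-e^{-H},$$

so $|R|\le1$. For $|x|>X$ we have $\chi=0$ and $|R|=o(1)$. By the maximum principle, $|R|\le1$ off $\Sigma$.

*Step 5: values on the imaginary axis.* The function $Z:=\xi^4f/Y$ is analytic in the rectangle $|x|\le X-L-2$, $|y|\le\pi/2$, including at $u_0$. On its boundary,

$$\log|Z|\le-\gamma(X-|x|)+C\sqrt X.$$

On the horizontal sides this follows from (4.3) and (4.8). On the vertical sides it follows from (4.4), (4.7), and the limit in Lemma 4.2. The maximum principle and (4.1) now give

$$|Z(iy)|\le e^{-\gamma X+C\sqrt X}=m^{-\gamma+o(1)}=o(1/m).$$

The quotient $k/\xi^4$ is a fixed polynomial in $u$ that vanishes at $\pm i\pi/2$. Thus

$$(R/Y)(iy)=1+o(1/m)\cos y.$$

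In particular, $R\in\mathcal R_m$. Since $\cos\gamma y\ge\cos(\gamma\pi/2)$ for $|y|\le\pi/2$, we obtain from (2.4)

$$(mg-\log|R|)(iy)\le\{2A_1+o(1/m)\}\cos y=\Big\{\frac{(q+2\epsilon)p}2+o(1)\Big\}\frac{\cos y}{\cos y_0}\,\frac{\log m}m .$$

As $\gamma\to1$ and $\epsilon\to0$, the constant $(q+2\epsilon)p/2$ tends to $2/\pi^2$. A diagonal choice completes the proof. □

*Proof of Theorem 1.* If $t_m$ corresponds to $R$, then (1.2) gives

$$\log\frac{\kappa(t_m(\Omega))^{1/m}}{\kappa(\Omega)}=\frac{D(iy_1)}m.$$

Proposition 3.1 therefore bounds $\ell_m$ from below by (2.1).

Conversely, take $R$ from Proposition 4.1. By (2.3), $|R(iy_1)|>1$ for large $m$. Hence $t_m:=R/R(iy_1)$ has $\|t_m\|_\Omega<1$ and is admissible, and it bounds $\ell_m^R$ from above by (2.1).

Finally, $\ell_m\le\ell_m^R$. Uniformity in $a$ holds because $y_0$ depends only on $b/a$ and both propositions are uniform in $y$. □

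*Proof of Corollary 2.* Widom factors are invariant under similarities, so we may take $\Omega=\Omega(a,b)$. Use the two propositions at $y=y_0$.

If $R$ corresponds to a monic polynomial $P$, then

$$D(u_0)=\log\frac{\operatorname{cap}(E)}{\operatorname{cap}(\Omega)^m}\le\log\frac{\|P\|_\Omega}{\operatorname{cap}(\Omega)^m}.$$

For the function of Proposition 4.1, division by the leading coefficient gives $\log W_m(\Omega)\le(mg-\log|R|)(u_0)$. This proves the first formula.

The monic minimizer of degree $2m$ on $\Lambda_c$ may be taken to be even, and $\operatorname{cap}(\Lambda_c^2)=\operatorname{cap}(\Lambda_c)^2$. Hence $W_m(\Lambda_c^2)=W_{2m}(\Lambda_c)$, which gives the second formula. □

## 5. The skew-Hermitian splitting.

The scheme in [5] uses $\omega_0=2/(2-\alpha-\beta)$, which makes the two disks equal and minimizes the bound on the spectral radius. After acceleration, unequal disks are better. Put

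$$\lambda_-:=1-\beta,\qquad\lambda_+:=1-\alpha,\qquad K:=\lambda_+/\lambda_->1.$$

PROPOSITION 5.1. *The minimum of $\kappa(\tilde\Omega_\omega)$ over $\omega>0$ is attained only at $\omega_*:=(\lambda_-\lambda_+)^{-1/2}$, and*

$$\kappa(\tilde\Omega_{\omega_*})=\cos\frac\pi{1+\sqrt K}.$$

*Proof.* For $1/\lambda_+<\omega<1/\lambda_-$, the set is (1.1) with $a=1-\omega\lambda_-$ and $b=\omega\lambda_+-1$. Define

$$x:=\frac\pi2\,\frac{\omega\lambda_-\lambda_+-1/\omega}{\lambda_+-\lambda_-},\qquad r:=\frac{\pi\sqrt K}{K-1},\qquad\rho:=\sqrt{r^2+x^2},\qquad N:=\sqrt{r^2+\pi^2/4}-\rho.$$

As $\omega$ increases, $x$ increases through $(-\pi/2,\pi/2)$. Formula (2.2) becomes $\kappa=\sin N/\cos x$, which is even in $x$. For $x>0$,

$$\frac{d}{dx}\log\kappa=\tan x-\frac x\rho\cot N.\tag{5.1}$$

With $d^2:=\pi^2/4-x^2$, we have $\rho=(d^2-N^2)/(2N)$. Thus $\rho>x$ implies $N<\pi/2-x$. The partial fraction expansion of the tangent gives

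$$\rho\tan N=\sum_{j\ge1}\frac{d^2-N^2}{(j-\frac12)^2\pi^2-N^2}.$$

For fixed $d<\pi/2$, each term decreases strictly with $N$. At $N=\pi/2-x$ the sum equals $x\cot x$. Hence $\rho\tan N>x\cot x$, and (5.1) is positive.

The minimum on this range is therefore at $x=0$, that is, at $\omega_*$, where $N=\frac\pi2-\pi/(1+\sqrt K)$. At both ends of the range, $\kappa$ tends to $(K-1)/(K+1)$.

For $\omega\le1/\lambda_+$ and for $\omega\ge1/\lambda_-$, the set is a single disk. Its convergence factor is $(1-\omega\lambda_-)/(1+\omega\lambda_-)$ or $(\omega\lambda_+-1)/(\omega\lambda_++1)$, respectively. Each is at least $(K-1)/(K+1)$. □

The same geometric mean minimizes the convergence bound for the alternating iteration of Bai, Golub, and Ng [1], which also requires solves with the Hermitian part.

At $\omega_*$ we have $(1-a)\vartheta=\pi-\vartheta$, so the quotient of sines in (2.1) is $1$. For fixed $K$ and $m\to\infty$, the best convergence factor of a hybrid scheme of degree $m$ for $\tilde\Omega_{\omega_*}$ is thus

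$$\Big\{1+\Big(\frac2{\pi^2}+o(1)\Big)\frac{\log m}{m^2}\Big\}\cos\frac\pi{1+\sqrt K}.$$

As $K\to\infty$, the limiting rate $-\log\kappa(\tilde\Omega_{\omega_*})$ is asymptotic to $\pi^2/(2K)$. The scheme of [5, §3] has $c=\frac12-1/(K+1)$, and its rate is asymptotic to $3/K$. Among semi-iterative methods based on one positive $\omega$ and the inclusion set $\tilde\Omega_\omega$, the largest possible improvement over that rate therefore tends to the factor $\pi^2/6=1.6449\cdots$.
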